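\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limit of Margin Calibration for IoU:\\
An Exact Threshold for Linear Heads on Separable Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin calibration gives different margin-offsets to a class and to its background, with the aim of improving the generalization of Intersection-over-Union (IoU). We determine how far it can reduce the number of pixels needed to learn a very rare class. We consider one class, independent pixels, and fixed bounded features in a Hilbert space, where the foreground has radius one and is separated from the background by a gap $\Delta$. With $n$ foreground training pixels and a growing background, the worst-case expected IoU of the max-margin linear head with offset ratio $\mu$ has a sharp threshold. It stays bounded away from zero if $n\Delta^2>\kappa^*(\mu)$ and tends to zero if $n\Delta^2<\kappa^*(\mu)$, where $\kappa^*(\mu)=1/\mu$ for $\mu\le1$ and $\kappa^*(\mu)=(1+1/\mu)^2/4$ for $\mu\ge1$. Below $1/4$, it tends to zero for every learner that outputs a linear head, a convex region, or a network of fixed width. Uneven margins thus lower the threshold of even margins by a factor approaching four, and none of these learners gains more. For unrestricted learners we locate the threshold between $1/(2e)$ and $1/4$. In the same model, ratios that tend to zero or infinity with the imbalance, including that of Yu et al., fail for every fixed $n$ and $\Delta$.
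\end{abstract}

\section{Introduction}

A semantic segmentation model labels each pixel of an image and is usually scored by the IoU of each class. This score is demanding for rare classes. The model has to recover the class from few examples, while its false positives, taken from a far larger background, must remain comparable to the size of the class itself.

Yu et al.~\cite{yu} address this difficulty with two margin-offsets per class: $\rho_{k0}$ for the pixels of class $k$ and $\rho_{0k}$ for its background. They bound the generalization error of IoU in terms of these offsets, and derive from the bound a formula for the offsets and their ratio $\mu_k=\rho_{k0}/\rho_{0k}$ that uses only the label counts. If $N_k$ of the $N$ training pixels belong to class $k$, the denominator of their bound can be positive only when $N_k>\sqrt{N-N_k}$. The guarantee therefore disappears for the rarest classes, where calibration is needed most. This raises two questions. How many foreground pixels does a guarantee need if it is to survive arbitrary imbalance? And how much of that number can the offsets save?

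Bounds that are tight up to constant factors cannot answer the second question, because the saving turns out to be a constant factor. We answer both questions exactly for a linear classification head on fixed, bounded, separable features, with one foreground class and independent pixels. Write $n=N_k$, and let $\Delta$ be the gap between the class and its background in units of the foreground radius. We say that a learner collapses if its worst-case expected IoU tends to zero as the background grows. There are three findings.

(1) The calibrated max-margin head has an explicit threshold $n\Delta^2=\kappa^*(\mu)$, valid for every $n\ge1$ and every ratio $\mu$. It collapses below the threshold and has a guarantee independent of $N$ above it. Even margins have $\kappa^*(1)=1$, and $\kappa^*(\mu)$ decreases to $1/4$ as $\mu$ grows.

(2) The value $1/4$ is optimal among all learners of linear heads, whatever their loss, weights or tuning procedure. It is also optimal for convex regions and for heads of fixed width. For unrestricted learners we prove collapse below $\frac12(1-\frac1{2n})^{2n-1}$. This equals $1/4$ for $n=1$ and always exceeds $1/(2e)\approx0.184$, but leaves a gap for $n\ge2$.

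(3) The ratio should not drift with the label distribution. If it tends to zero or infinity with the imbalance, the max-margin head collapses for every fixed $n$ and $\Delta$. With the ratio of \cite{yu} and fixed $\Delta$, its worst-case IoU is zero until $n$ is of order $N^{4/5}$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} gives the model and the results, Section~\ref{sec:examples} describes the examples behind the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\subsection{Uneven margins for imbalanced data}

Li and Shawe-Taylor~\cite{li} studied the support vector machine (SVM) with uneven margins and showed that it amounts to moving the threshold of an ordinary SVM. Later proposals disagree on the direction of this move. For the balanced error, Cao et al.~\cite{cao} obtain the ratio $\mu=((N-n)/n)^{1/4}$. For the zero-one loss and equal radii, Cortes et al.~\cite{cortes} obtain $\mu=(n/(N-n))^{1/3}$. For IoU, the ratio of Yu et al.~\cite{yu} is of order $n^{3/2}/N^2$ when the class is rare. All three are derived from upper bounds.

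Exact results are known for particular data models. Hall et al.~\cite{hall} showed that, in a high-dimensional limit, the SVM can misclassify one class entirely. Our simplest example, in which the background is a single point, is a discrete form of their phenomenon. Kini et al.~\cite{kini} and Lyu et al.~\cite{lyu} computed the asymptotic errors of uneven-margin SVMs on Gaussian mixtures. The latter also identify phases under high imbalance in which rebalancing is unnecessary, necessary or useless for the balanced error. Our thresholds concern IoU, are worst-case over distributions, and hold at each finite $n$. The limit of a fixed rare sample and a growing background is the one Owen~\cite{owen} used for logistic regression.

\subsection{Generalization bounds for large-margin classifiers}

Leave-one-out arguments bound the expected error of the hard-margin SVM on bounded features by $O(1/(N\Delta^2))$ \cite{vc}. They already imply that order $1/\Delta^2$ foreground pixels suffice for a constant IoU, and we do not claim this order as new. Our deletion lemma is a variant of the span bound of \cite{vc}.

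Gr{\o}nlund et al.~\cite{gkl} proved lower bounds for large-margin halfspaces, and Larsen and Schalburg~\cite{ls} gave a matching uniform upper bound. Hanneke and Kontorovich~\cite{hk} recently obtained a sharp high-probability bound for the realizable SVM. Their proof relates the spread of the separators under deletion to score deficits, and our Lemma~\ref{lem:two} rests on a relation of a similar kind. These results determine rates up to unspecified constants. To our knowledge, no earlier work gives the exact distribution-free threshold for IoU, or its dependence on the margin ratio.

\section{Method}\label{sec:method}

\subsection{Problem setup and notations}

We study one class against its background. Pixels are represented by features in a separable, infinite-dimensional Hilbert space $\mathcal H$, so every finite feature dimension is included. A \emph{task} is a pair $(Q_1,Q_0)$ of distributions on $\mathcal H$, for the foreground and the background. Fix $R\ge2$. For $\Delta>0$, let $\mathcal T(\Delta)$ be the set of tasks such that
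\begin{itemize}
\item $Q_1$ is supported in some ball of radius $1$, and $Q_0$ in some ball of radius $R$;
\item some unit vector $w^*$ satisfies $\ip{w^*}{x-z}\ge\Delta$ for all $x\in\operatorname{supp}Q_1$ and $z\in\operatorname{supp}Q_0$.
\end{itemize}
None of our thresholds depends on $R$.

The training set consists of $n\ge1$ draws from $Q_1$ and $N-n\ge1$ draws from $Q_0$, all independent. As in \cite{yu}, the probability of the class is identified with its empirical frequency $n/N$. A model that predicts foreground on a Borel set $A\subseteq\mathcal H$ then has
\begin{equation}\label{eq:iou}
\IoU(A)=\frac{Q_1(A)}{1+f(A)},\qquad f(A)=\frac{N-n}{n}\,Q_0(A).
\end{equation}
Here $Q_1(A)$ is the recall, and $f(A)$ is the false-positive mass relative to the size of the class.

A \emph{learner} $\mathcal A$ is a measurable rule that maps each training set to a set $A$. It may be randomized and may know $n,N,\Delta$ and $R$. Its guaranteed IoU is
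\[
G_N(\mathcal A)=\inf_{(Q_1,Q_0)\in\mathcal T(\Delta)}\E\,\IoU(A).
\]
For fixed $n$ and $\Delta$, the learner \emph{succeeds} if $\inf_{N>n}G_N(\mathcal A)>0$, and \emph{collapses} if $G_N(\mathcal A)\to0$ as $N\to\infty$. We write
\[
\kappa=n\Delta^2 .
\]

\subsection{Method overview}

The empirical lower bound on IoU in \cite{yu} equals one exactly when both $\rho$-margin losses vanish. Among linear heads with this property, we take the one of least norm. For foreground pixels $x_i$ and background pixels $z_j$, it solves
\begin{equation}\label{eq:svm}
\min_{\beta,\beta_0}\|\beta\|\quad\text{subject to}\quad
\ip{\beta}{x_i}+\beta_0\ge\rho_{k0},\qquad \ip{\beta}{z_j}+\beta_0\le-\rho_{0k},
\end{equation}
and predicts foreground where its score is nonnegative.

This head has a standard geometric description \cite{bb,li}. Let $v$ be the point of least norm in the convex set $\operatorname{conv}\{x_i\}-\operatorname{conv}\{z_j\}$. It is the unique point of that set with
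\begin{equation}\label{eq:opt}
\ip{v}{x_i-z_j}\ge\|v\|^2\quad\text{for all }i,j.
\end{equation}
Put $\gamma=\|v\|\ge\Delta$, $w=v/\gamma$ and $b=\min_i\ip{w}{x_i}$. Then $\max_j\ip{w}{z_j}=b-\gamma$. Every feasible $\beta$ has $\ip{\beta}{v}\ge\rho_{k0}+\rho_{0k}$, so the solution of \eqref{eq:svm} is $\beta=(\rho_{k0}+\rho_{0k})w/\gamma$. It predicts foreground on
\begin{equation}\label{eq:head}
A=\{x:\ip{w}{x}\ge b-t\gamma\},\qquad t=\frac{\mu}{1+\mu},\qquad \mu=\frac{\rho_{k0}}{\rho_{0k}} .
\end{equation}
Only the ratio $\mu$ matters, and $t$ is the share of the empirical gap given to the foreground. We denote this learner by $\mathcal A_\mu$. The ordinary SVM is $\mathcal A_1$.

\subsection{The threshold of the calibrated head}

Define
\[
\kappa^*(\mu)=
\begin{cases}
1/\mu & \text{if }0<\mu\le1,\\[2pt]
\tfrac14\,(1+1/\mu)^2 & \text{if }\mu\ge1.
\end{cases}
\]

\begin{theorem}\label{thm:head}
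Let $n\ge1$, $\Delta>0$, $\mu>0$ and $t=\mu/(1+\mu)$.
\begin{enumerate}
\item[(a)] If $\kappa\ge(1+\delta)^2\kappa^*(\mu)$ for some $\delta\in(0,1]$, then for every $N>n$,
\[
G_N(\mathcal A_\mu)\ge\frac{\delta^2\,t(1-t)^2}{(66R)^2}.
\]
\item[(b)] If $\kappa<\kappa^*(\mu)$, then $G_N(\mathcal A_\mu)=O\big((n/N)\log N\big)$ as $N\to\infty$. If $\kappa<1/\mu$, then $G_N(\mathcal A_\mu)=0$ for every $N>n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Labelling every pixel as foreground gives IoU $n/N$. Below the threshold, the guarantee of the calibrated head is thus at most a logarithmic factor better than this trivial rule. Above the threshold, the bound in (a) is small and we have not optimized it, but it depends on neither $N$, $n$ nor the dimension. Far above the threshold, the classical leave-one-out argument gives
\begin{equation}\label{eq:classical}
G_N(\mathcal A_\mu)\ge1-\frac2n-\frac4\kappa\Big(\frac1t+\frac{R^2}{1-t}\Big),
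\end{equation}
which we also derive in the appendix.

\medskip
Theorem~\ref{thm:head} treats a fixed ratio. A distribution-aware rule lets the ratio depend on $N$. In our notation, Corollary~1 of \cite{yu} sets
\begin{equation}\label{eq:yu}
\mu_N=\frac{n^{3/2}}{\upsilon N(N-n)-n\sqrt{N-n}},
\end{equation}
with recommended hyper-parameter $\upsilon=1$.

\begin{corollary}\label{cor:drift}
\begin{enumerate}
\item[(a)] Fix $n$ and $\Delta$. If $\mu_N\to0$ or $\mu_N\to\infty$, then $G_N(\mathcal A_{\mu_N})\to0$.
\item[(b)] Let $\mu_N$ be given by \eqref{eq:yu} with $\upsilon=1$, and let $N\ge4$ and $n\le N/2$. Then $G_N(\mathcal A_{\mu_N})=0$ whenever $n<(N/(2\Delta))^{4/5}$.
\end{enumerate}
\end{corollary}

For example, take $\Delta=1$ and $n=\lfloor N^{3/4}\rfloor$ with $N$ large. The ratio \eqref{eq:yu} guarantees IoU zero, while by \eqref{eq:classical} even margins guarantee $1-O(1/n)$. Part (a) also applies to the ratios of \cite{cao,cortes}, which were designed for other metrics.

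\subsection{Lower bounds for other learners}

One might hope to pass below $1/4$ with another loss, with offsets tuned on the data, or with a nonlinear head. Call a set \emph{$W$-simple} if it is convex, or if it has the form
\[
\{x:(\ip{\beta_1}{x},\dots,\ip{\beta_W}{x})\in B\}
\]
for some $\beta_1,\dots,\beta_W\in\mathcal H$ and some Borel set $B\subseteq\mathbb R^W$. This includes the region of a class under any multi-class linear head. It also includes the regions of any multilayer perceptron whose first layer has $W$ units.

\begin{theorem}\label{thm:simple}
Fix $n\ge1$, $W\ge1$ and $\Delta$ with $\kappa<1/4$. Every learner that always outputs a $W$-simple set collapses.
\end{theorem}

If $\kappa>1/4$, then $\kappa^*(\mu)<\kappa$ for every $\mu\ge1$ with $1/\mu<2\sqrt\kappa-1$. Theorems~\ref{thm:head} and~\ref{thm:simple} therefore give the following.

\begin{corollary}\label{cor:four}
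For every $n$ and every fixed $W$, the optimal threshold among learners with $W$-simple outputs is $\kappa=1/4$. All of them collapse below it, and above it $\mathcal A_\mu$ succeeds for a ratio $\mu$ that depends only on $\kappa$. The threshold of the ordinary SVM is exactly four times as large.
\end{corollary}

Without any restriction on the output, we obtain a slightly smaller constant.

\begin{theorem}\label{thm:all}
Fix $n\ge1$ and $\Delta$ with
\[
\kappa<\kappa_n:=\frac12\Big(1-\frac1{2n}\Big)^{2n-1}.
\]
Then every learner collapses.
\end{theorem}

Since $\kappa_1=1/4$, this is exact for $n=1$. Since $\kappa_n>1/(2e)$ for all $n$, no method can improve on the threshold $1/4$ by a factor of more than $e/2<1.36$.

\subsection{Discussions}

The two kinds of error restrict the ratio in different ways. A larger $\mu$ lowers the number of foreground pixels needed for a positive recall, with diminishing returns: the thresholds for $\mu=1,3,10$ are $1$, $4/9$ and $0.3025$. A ratio that grows with the imbalance admits too many false positives. The useful ratios are therefore bounded, and only those that favor the foreground lower the threshold.

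The results have limits. They are worst-case statements, and the hard tasks may depend on $N$ and have high dimension. The features are fixed and separable, and the positive result uses independent pixels, whereas \cite{yu} allows dependence within an image. We analyze the $\rho$-margin loss that appears in the theory of \cite{yu}. Their experiments use a smoothed log-loss with additive offsets and train the whole network, so Corollary~\ref{cor:drift} does not contradict those experiments. We make no claim about $\kappa$ exactly equal to a threshold. Finally, for $n\ge2$ we do not know whether an unrestricted learner can succeed between $\kappa_n$ and $1/4$.

\section{Worst-case examples}\label{sec:examples}

This section describes the three main constructions informally.

\subsection{Orthogonal appearances}

For Theorem~\ref{thm:head}(b), a foreground pixel is $\Delta e_0+e_j$: a common signal plus one of many orthogonal appearances. A background pixel is a faded appearance $(1-s)e_j$ without the signal. The head puts part of its weight on the appearances it has seen, and misses all others when $\kappa<s/t-s^2$. Maximizing over $s\in[0,1]$ gives $\kappa^*(\mu)$. The two branches of $\kappa^*$ correspond to a maximum at the endpoint and in the interior.

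\subsection{A random code just above capacity}

For Theorem~\ref{thm:simple}, the foreground is a noisy copy of one word of a random spherical code \cite{shannon}. The words have length $a\approx1/\sqrt n$, so that the signal and the noise in the sample mean $\bar x$ have equal size. The code is just too large to be decoded from $\bar x$. Given the data, a new foreground pixel then looks like $\bar x/2$ in every low-dimensional projection. The code is also small enough that $\bar x/2$ has a component of at most about $a/2$ along every word. We can therefore surround $\bar x/2$ with background and keep a gap of about $a/2$, which gives $\kappa\approx1/4$.

\subsection{A hidden key for every sample}

In the previous example, an unrestricted learner could exploit the different shapes of the two classes. For Theorem~\ref{thm:all}, the background is built from the foreground pixels of other tasks. There is one random key for each set $S$ of $n$ appearances, and appearance $i$ reveals all keys except those with $i\in S$. This resembles the number-on-the-forehead model of \cite{cfl}. Any $n$ pixels leave some key hidden. Each wrong value of that key gives decoys that the learner cannot tell from the unseen foreground.

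\section{Conclusion}\label{sec:conclusion}

For one class, independent pixels and bounded separable features, we have found the exact threshold at which a calibrated max-margin head starts to guarantee a positive IoU under arbitrary imbalance. A fixed ratio in favor of the foreground saves a factor approaching four over even margins, and no linear, convex or fixed-width head saves more. Ratios that tend to zero or infinity with the imbalance lose the guarantee. The exact constant for unrestricted learners with $n\ge2$ remains open.

\begin{thebibliography}{99}
\bibitem{bb} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. In \emph{ICML}, 2000.
\bibitem{cao} K.~Cao, C.~Wei, A.~Gaidon, N.~Ar\'echiga and T.~Ma. Learning imbalanced datasets with label-distribution-aware margin loss. In \emph{NeurIPS}, 2019.
\bibitem{cfl} A.~K. Chandra, M.~L. Furst and R.~J. Lipton. Multi-party protocols. In \emph{STOC}, 1983.
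\bibitem{cortes} C.~Cortes, A.~Mao, M.~Mohri and Y.~Zhong. Balancing the scales: a theoretical and algorithmic framework for learning from imbalanced data. In \emph{ICML}, 2025.
\bibitem{gkl} A.~Gr{\o}nlund, L.~Kamma and K.~G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In \emph{ICML}, 2020.
\bibitem{hall} P.~Hall, J.~S. Marron and A.~Neeman. Geometric representation of high dimension, low sample size data. \emph{Journal of the Royal Statistical Society B}, 67(3), 2005.
\bibitem{hk} S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
\bibitem{kini} G.~R. Kini, O.~Paraskevas, S.~Oymak and C.~Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. In \emph{NeurIPS}, 2021.
\bibitem{ls} K.~G. Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
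\bibitem{li} Y.~Li and J.~Shawe-Taylor. The SVM with uneven margins and Chinese document categorization. In \emph{PACLIC}, 2003.
\bibitem{lyu} J.~Lyu, K.~Zhou and Y.~Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.
\bibitem{owen} A.~B. Owen. Infinitely imbalanced logistic regression. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem{shannon} C.~E. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal}, 38(3), 1959.
\bibitem{vc} V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation}, 12(9), 2000.
\bibitem{yu} L.~Yu, Z.~Li, M.~Xu, Y.~Gao, J.~Luo and J.~Zhang. Distribution-aware margin calibration for semantic segmentation in images. arXiv:2112.11554, 2021.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:head}(a)}

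We first describe the effect of deleting one pixel. Fix a background sample and foreground points $x_0,\dots,x_n$ from a task in $\mathcal T(\Delta)$. Let $v,\gamma,w,b$ be computed from all $n+1$ points. Write
\[
v=\sum_{i=0}^n\alpha_ix_i-z,\qquad I=\{i:\alpha_i>0\},
\]
where $\alpha$ is a probability vector and $z$ lies in the convex hull of the background sample. By \eqref{eq:opt}, $\ip{w}{x_i}=b$ for all $i\in I$. Let $v_i,\gamma_i,w_i,b_i$ be computed without $x_i$, and define the deficit
\[
d_i=b_i-\ip{w_i}{x_i}.
\]
The head trained without $x_i$ misses $x_i$ exactly when $d_i>t\gamma_i$.

\begin{lemma}\label{lem:delete}
\begin{enumerate}
\item[(i)] If $i\notin I$, then $d_i\le0$. If $d_i\le0$, then $v_i=v$ and $b_i=b$.
\item[(ii)] If $i\in I$ and $u\in\operatorname{conv}\{x_j:j\in I\setminus\{i\}\}$, then
\[
\|v-v_i\|\le\alpha_i\|u-x_i\|\qquad\text{and}\qquad\gamma_id_i\le\alpha_i\|u-x_i\|^2 .
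\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The value $b=\gamma+\max_j\ip{w}{z_j}$ is determined by $v$ and the background, so $v_i=v$ implies $b_i=b$. If $i\notin I$, then $v$ is still available after the deletion. Hence $v_i=v$ and $d_i\le0$. If $d_i\le0$, then $v_i$ satisfies \eqref{eq:opt} for the full sample, so $v_i=v$.

(ii) We have $\sum_j\alpha_j\ip{w_i}{x_j}\ge b_i-\alpha_id_i$ and $\ip{w_i}{z}\le b_i-\gamma_i$. Thus $\ip{v_i}{v}\ge\gamma_i^2-\alpha_i\gamma_id_i$. Also $\ip{v}{v_i}\ge\gamma^2$ by \eqref{eq:opt}. Adding these gives
\[
\|v-v_i\|^2\le\alpha_i\gamma_id_i .
\]
Since $\ip{w_i}{u}\ge b_i$ and $\ip{v}{u-x_i}=0$,
\[
\gamma_id_i\le\ip{v_i-v}{u-x_i}\le\|v-v_i\|\,\|u-x_i\| .
\]
The two displays imply both claims.
\end{proof}

\paragraph{Counting errors.} Suppose that $d_i\ge t\gamma_i$. Then $i\in I$, and if $|I|\ge2$, Lemma~\ref{lem:delete} gives $t\Delta^2\le4\alpha_i$. So at most $1+4/(t\Delta^2)$ indices have this property. By exchangeability, the expected miss rate is at most this number divided by $n+1$. The same argument applies with the classes interchanged, with radius $R$, share $1-t$ and $N-n+1$ points. Hence the set \eqref{eq:head} satisfies
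\begin{equation}\label{eq:loo}
1-\E\,Q_1(A)\le\frac1n+\frac{4}{t\kappa},\qquad
\E f(A)\le\frac1n+\frac{4R^2}{(1-t)\kappa}.
\end{equation}
As $\IoU(A)\ge Q_1(A)-f(A)$, this proves \eqref{eq:classical}.

\paragraph{A sharp bound on the recall.} Keep the background sample fixed, and let $x_0,\dots,x_n$ be independent draws from $Q_1$. We regard $x_0$ as the test pixel. Define
\[
r=\Pr(d_0\le t\gamma_0),\qquad y=\E[\Delta/\gamma_0]\in(0,1].
\]
Thus $r$ is the expected recall given the background sample.

\begin{lemma}\label{lem:two}
If $\kappa\ge1/4$, then
\begin{align}
t\sqrt\kappa\,(1-r)^2&\le y\sqrt{1-y^2}+8r,\label{eq:first}\\
\sqrt{t\kappa}\,(1-4r)&\le y.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of \eqref{eq:first}]
Since $\ip{w^*}{v_0}\ge\Delta$, we have $\|\E w_0\|\ge y$, and so $\E\|w_0-\E w_0\|^2\le1-y^2$. Let $m=\E x_0$ and $\bar x=\frac1n\sum_{i=1}^nx_i$. Then $\E\|\bar x-m\|^2\le1/n$. The vector $w_0$ is symmetric in $x_1,\dots,x_n$ and independent of $x_0$. Therefore
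\begin{equation}\label{eq:cov}
\E\ip{w_0}{x_1-x_0}=\E\ip{w_0-\E w_0}{\bar x-m}\le\sqrt{(1-y^2)/n}.
\end{equation}
For $i\ne j$, let $s_{ij}=\ip{w_i}{x_j}-b_i\ge0$. Then $\ip{w_0}{x_1-x_0}=d_0+s_{01}$. By exchangeability, the left side of \eqref{eq:cov} equals $\E T$, where
\[
T=\frac1n\sum_{i=1}^n(d_0+s_{i0}).
\]
If $d_0\ge0$, then $T\ge d_0$.

Now suppose that $d_0<0$, which has probability at most $r$. By Lemma~\ref{lem:delete}(i), $d_0=b-\ip{w}{x_0}\ge-2$, and all terms of $T$ with $i\notin I$ vanish. If $|I|=1$, it follows that $T\ge-2/n$. If $|I|\ge2$, choose for each $i\in I$ some $j\in I\setminus\{i\}$. Using $b=\ip{w}{x_j}$ and $b_i\le\ip{w_i}{x_j}$, we get
\[
d_0+s_{i0}\ge\ip{w_i-w}{x_0-x_j}\ge-2\|w_i-w\|\ge-\frac{2}{\Delta}\|v_i-v\|\ge-\frac{4\alpha_i}{\Delta}.
\]
The third step follows from $\|v_i-v\|^2=(\gamma_i-\gamma)^2+\gamma_i\gamma\|w_i-w\|^2$, and the last from Lemma~\ref{lem:delete}(ii). Hence $T\ge-4/(n\Delta)$. Since $\kappa\ge1/4$, in both cases $T\ge-8/\sqrt n$.

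Together with \eqref{eq:cov}, this gives
\[
\E\max(d_0,0)\le\frac{\sqrt{1-y^2}+8r}{\sqrt n}.
\]
On the other hand, by the Cauchy--Schwarz inequality,
\[
\E\max(d_0,0)\ge t\,\E[\gamma_0\mathbf 1\{d_0>t\gamma_0\}]\ge\frac{t(1-r)^2}{\E[1/\gamma_0]}=\frac{t\Delta(1-r)^2}{y}.
\]
Multiplying both bounds by $y\sqrt n$ and using $y\le1$ proves \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:second}]
Let $B=\{i:d_i>t\gamma_i\}\subseteq I$ and $h=|B|$. Let $V$ be the sum of the squared distances of $x_0,\dots,x_n$ from their mean, so that $\E V\le n$.

Suppose that $h\ge2$, and let $\bar x_B$ be the mean of the points indexed by $B$. For $i\in B$, apply Lemma~\ref{lem:delete}(ii) with $u$ the mean of the points indexed by $B\setminus\{i\}$. This gives
\[
\sqrt t\,\gamma_i\le\sqrt{\alpha_i}\,\frac{h}{h-1}\,\|x_i-\bar x_B\| .
\]
Since $\sum_{i\in B}\|x_i-\bar x_B\|^2\le V$, the Cauchy--Schwarz inequality yields $\sqrt t\sum_{i\in B}\gamma_i\le\frac h{h-1}\sqrt V$. Moreover $\sum_{i\in B}1/\gamma_i\ge h^2/\sum_{i\in B}\gamma_i$. Hence
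\begin{equation}\label{eq:UV}
U\sqrt V\ge\sqrt t\,n\Delta\,Z,\qquad\text{where}\quad
U=\frac1{n+1}\sum_{i=0}^n\frac{\Delta}{\gamma_i},\quad Z=\frac{h(h-1)}{n(n+1)} .
\end{equation}
This also holds when $h\le1$, because then $Z=0$.

We have $0\le Z\le1$. By exchangeability, $\E U=y$ and $\E Z=\Pr(0,1\in B)\ge1-2r$. Taking square roots in \eqref{eq:UV} and applying Cauchy--Schwarz once more,
\[
\sqrt t\,n\Delta\,(\E Z)^2\le\sqrt t\,n\Delta\,(\E\sqrt Z)^2\le\E U\cdot\E\sqrt V\le y\sqrt n .
\]
Finally $(\E Z)^2\ge2\E Z-1\ge1-4r$, which proves \eqref{eq:second}.
\end{proof}

\paragraph{Completing the proof.} Decreasing $\Delta$ enlarges $\mathcal T(\Delta)$, so we may assume that $\kappa=(1+\delta)^2\kappa^*(\mu)$. In particular $\kappa\ge1/4$. Put $c=t\sqrt{\kappa^*(\mu)}$. Then $c=1/2$ if $t\ge1/2$, and $c=\sqrt{t(1-t)}$ if $t<1/2$.

Suppose that $r\le\delta/8$. We claim that $y\sqrt{1-y^2}\le c$. This is immediate when $c=1/2$. When $t<1/2$, inequality \eqref{eq:second} gives
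\[
y\ge(1+\delta)(1-\delta/2)\sqrt{1-t}\ge\sqrt{1-t}>1/\sqrt2,
\]
and the claim follows because $y\sqrt{1-y^2}$ decreases on $[1/\sqrt2,1]$. Now \eqref{eq:first} gives
\[
8r\ge c\,[(1+\delta)(1-\delta/4)-1]\ge c\,\delta/2 .
\]
Thus $r\ge\delta\sqrt{t(1-t)}/16$. This bound also holds if $r>\delta/8$. It holds for every background sample, and hence for the unconditional expected recall.

By \eqref{eq:loo}, $1+\E f(A)\le2+16R^2/(1-t)\le17R^2/(1-t)$. Therefore
\[
\E\,\IoU(A)\ge\E\,\frac{Q_1(A)^2}{1+f(A)}\ge\frac{(\E\,Q_1(A))^2}{1+\E f(A)}\ge\frac{\delta^2t(1-t)^2}{256\cdot17R^2}\ge\frac{\delta^2t(1-t)^2}{(66R)^2}.
\]
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:head}(b)}

Let $e_0,e_1,\dots$ be orthonormal, and let $s\in(0,1]$. Let $Q_1$ be the law of $\Delta e_0+e_j$ and $Q_0$ the law of $(1-s)e_j$, where $j$ is uniform on $\{1,\dots,L\}$. This task lies in $\mathcal T(\Delta)$, with $w^*=e_0$.

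Let $S$ be the set of indices in the foreground sample, and let $h=|S|\le n$. Suppose that the background sample contains $(1-s)e_j$ for every $j\in S$. This always holds if $s=1$, and otherwise fails with probability at most $n\exp(-(N-n)/L)$. Then
\[
v=\Delta e_0+\frac sh\sum_{j\in S}e_j,\qquad\gamma^2=\Delta^2+\frac{s^2}h .
\]
Indeed, this vector lies in the difference of the two hulls. Its inner product is $\Delta^2+s/h$ with each sampled foreground pixel and at most $s(1-s)/h$ with each background pixel, so \eqref{eq:opt} holds.

A foreground pixel with $j\notin S$ has inner product $\Delta^2$ with $v$. It is missed exactly when $s/h>t\gamma^2$, that is, when $h\Delta^2<s/t-s^2$. So if $\kappa<s/t-s^2$, the recall is at most $n/L$.

For $s=1$, the condition reads $\kappa<1/\mu$, and letting $L\to\infty$ gives $G_N=0$. For $s=\min\{1,1/(2t)\}$, it reads $\kappa<\kappa^*(\mu)$. Taking $L=\lfloor(N-n)/\ln N\rfloor$ then gives $G_N\le n/L+n/N$ for large $N$. \qed

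\subsection{Proof of Corollary~\ref{cor:drift}}

(a) If $\mu_N\to0$, then eventually $\kappa<1/\mu_N$, and Theorem~\ref{thm:head}(b) applies.

Suppose that $\mu_N\to\infty$. Put $m=\sqrt{\min\{\mu_N,N\}}$ and $\omega=m/(N-n)$. Let $Q_1$ be the point mass at $\Delta e_0$. Let $Q_0$ give mass $1-\omega$ to $-e_0$, and spread mass $\omega$ uniformly over $e_1,\dots,e_{N^3}$. For large $N$ this is a task in $\mathcal T(\Delta)$.

Let $S$ be the set of sampled indices $j\ge1$, and let $h=|S|$. With probability tending to one, $m/2\le h\le2m$. For large $N$, this implies $h\Delta\ge1$ and $h\Delta^2\le\mu_N$. By the first inequality, $v=\Delta e_0-\frac1h\sum_{j\in S}e_j$ satisfies \eqref{eq:opt}. An unsampled $e_j$ is then labelled foreground exactly when $0\ge\Delta^2-t(\Delta^2+1/h)$, which is equivalent to the second inequality. Hence $Q_0(A)\ge\omega/2$, and $\IoU(A)\le2n/m\to0$.

(b) The denominator of \eqref{eq:yu} is at least $N^2/2-N^{3/2}/2\ge N^2/4$. Thus $\kappa\mu_N\le4n^{5/2}\Delta^2/N^2<1$, and Theorem~\ref{thm:head}(b) applies. \qed

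\subsection{Proof of Theorem~\ref{thm:simple}}

\paragraph{The tasks.} Since $\kappa<1/4$, there are $\sigma\in(0,1)$ and $\varepsilon\in(0,1/10)$ such that $a=\sigma/\sqrt n$ satisfies $a(1/2-4\varepsilon)\ge\Delta$. We work in a subspace $\mathbb R^D\subset\mathcal H$ with $D>W$. Until the last step, limits refer to $D\to\infty$ and are uniform in $N$ and in the learner.

Put $c=1/\sqrt2+\varepsilon$ and $L=\lceil(1-c^2)^{-D/2}\rceil$. Draw $\theta_1,\dots,\theta_L$ independently and uniformly from the unit sphere of $\mathbb R^D$. Let $Q_0$ be uniform on the convex body
\[
C=\{z\in\mathbb R^D:\|z\|\le1,\ \ip{\theta_j}{z}\le a(1/2+3\varepsilon)\text{ for all }j\}.
\]
Let $\widetilde Q^j$ be the Gaussian law with mean $a\theta_j$ and covariance $(\sigma^2/D)\,\mathrm{Id}$. Let $Q^j$ be this law conditioned on $\|x-a\theta_j\|\le1$ and $\ip{\theta_j}{x}\ge a(1-\varepsilon)$. Each $(Q^j,Q_0)$ lies in $\mathcal T(\Delta)$, with $w^*=\theta_j$.

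Draw $J$ uniformly from $\{1,\dots,L\}$. It suffices to bound the expected IoU on the random task $(Q^J,Q_0)$. The conditioning event has probability $1-o(1)$ and $n$ is fixed. So replacing $Q^J$ by $\widetilde Q^J$, both in training and in \eqref{eq:iou}, changes this expectation by $o(1)$. We make that replacement.

\paragraph{A point inside the background.} Let $\bar x$ be the mean of the foreground sample. Put $\nu=\bar x/\|\bar x\|$ and $z^\circ=a\nu/\sqrt2$. The vector $\bar x-a\theta_J$ is a centered Gaussian with covariance $(a^2/D)\,\mathrm{Id}$. Hence, in probability,
\begin{equation}\label{eq:true}
\|\bar x\|\to\sqrt2\,a,\qquad\ip{\theta_J}{\nu}\to1/\sqrt2 .
\end{equation}
A coordinate of a uniform unit vector has density proportional to $(1-s^2)^{(D-3)/2}$. So it exceeds a fixed $s\in(0,1)$ with probability $(1-s^2)^{D/2}e^{o(D)}$. The $L-1$ vectors $\theta_j$ with $j\ne J$ are independent of each other and of $\nu$. By the choice of $L$,
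\begin{equation}\label{eq:other}
\max_{j\ne J}\ip{\theta_j}{\nu}\to c\quad\text{in probability}.
\end{equation}
Thus $\max_j\ip{\theta_j}{z^\circ}\to a(1/2+\varepsilon/\sqrt2)$. Also $\|z^\circ\|+2a\varepsilon<1$. Consequently the event
\[
\mathcal G=\{\text{the ball of radius }2a\varepsilon\text{ around }z^\circ\text{ lies in }C\}
\]
has probability $1-o(1)$.

\paragraph{The posterior has no large direction.} Let $\mathcal O$ consist of all the $\theta_j$, both training samples and the learner's randomness. It determines $A$, $Q_0$, $z^\circ$ and $\mathcal G$. The background law does not depend on $J$. So the posterior probability of $J=j$ given $\mathcal O$ is proportional to $\exp(D\ip{\theta_j}{\bar x}/a)$.

Let $J'$ be drawn from this posterior, independently of $J$ given $\mathcal O$. By \eqref{eq:true} and \eqref{eq:other}, the posterior weight of the true index tends to zero in probability. Hence $\Pr(J'=J)\to0$. Let $J''=J'$ if $J'\ne J$, and otherwise draw $J''$ from the same weights restricted to $j\ne J$. Given $(\mathcal O,J)$, the index $J''$ then follows the restricted weights, which involve only $\bar x$ and the $\theta_j$ with $j\ne J$. It follows that, given only $(J,\theta_J,\bar x)$, the law of $\theta_{J''}$ is invariant under all orthogonal maps that fix $\nu$.

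Put $\zeta_j=a\theta_j-z^\circ$, so that $\|\zeta_j\|\le2$. By this invariance, the components of $\zeta_J$ and $\zeta_{J''}$ orthogonal to $\nu$ have an inner product with second moment $O(1/D)$. By \eqref{eq:true}, $\ip{\zeta_J}{\nu}\to0$ in probability. Hence $\E\ip{\zeta_J}{\zeta_{J'}}^2\to0$. The matrix $\Sigma=\E[\zeta_J\zeta_J^{\top}\mid\mathcal O]$ therefore satisfies
\[
\E\|\Sigma\|_F^2=\E\ip{\zeta_J}{\zeta_{J'}}^2\to0 .
\]
Let $P=\E[\widetilde Q^J\mid\mathcal O]$ be the conditional law of a new foreground pixel, and put $\eta=\|\Sigma\|_F+\sigma^2/D$. Then $\E\eta\to0$, and
\begin{equation}\label{eq:direction}
\int\ip{u}{x-z^\circ}^2\,dP(x)\le\eta\qquad\text{for every unit vector }u\in\mathbb R^D .
\end{equation}

\paragraph{Recall forces false positives.} Replace $A$ by $A\cap\mathbb R^D$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:claim}
P(A)\le\frac{W\eta}{(a\varepsilon)^2}+P(\|x\|>2)+\Lambda\,Q_0(A),
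\end{equation}
where $\Lambda<\infty$ depends only on $D,W,a,\varepsilon$ and $\sigma$. We use two facts. The densities of $P$ and of its orthogonal projections are bounded in terms of $D$ and $\sigma$, because they are Gaussian mixtures. The density of $Q_0$ on $C$ is at least the reciprocal of the volume of the unit ball.

First suppose that membership in $A$ depends only on $\Pi x$, where $\Pi$ is an orthogonal projection of $\mathbb R^D$ of rank $W$. Let $K$ be the ball of radius $a\varepsilon$ around $\Pi z^\circ$ in the range of $\Pi$. By \eqref{eq:direction} and Markov's inequality, $P(\Pi x\notin K)\le W\eta/(a\varepsilon)^2$. The rest of $P(A)$ is at most a constant times $\vol_W(A\cap K)$. On $\mathcal G$, the set $A\cap C$ contains the product of $A\cap K$ with the ball of radius $a\varepsilon$ around $z^\circ-\Pi z^\circ$ in the kernel of $\Pi$. So $\vol_W(A\cap K)$ is at most a constant times $Q_0(A)$, and \eqref{eq:claim} follows.

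Next suppose that $A$ is convex, and let $A'=A\cap\{\|x\|\le2\}$. If $P(A')\le\eta/(a\varepsilon)^2$, then \eqref{eq:claim} holds. Otherwise, let $m\in A'$ be the mean of $P$ conditioned on $A'$. By \eqref{eq:direction}, $\|m-z^\circ\|^2\le\eta/P(A')\le(a\varepsilon)^2$. The set $m+\frac{a\varepsilon}4(A'-m)$ lies in $A$ by convexity, and it lies within distance $2a\varepsilon$ of $z^\circ$. On $\mathcal G$ it is therefore contained in $A\cap C$. Its volume is $(a\varepsilon/4)^D\vol_D(A')$, which is at least a positive constant times $P(A')$. This proves \eqref{eq:claim}.

Finally, $\E[\IoU(A)\mid\mathcal O]=P(A)/(1+f(A))$ and $Q_0(A)/(1+f(A))\le n/(N-n)$. Also $P(\|x\|>2)=o(1)$. Taking expectations in \eqref{eq:claim}, we obtain
\[
G_N(\mathcal A)\le o(1)+\frac{\Lambda n}{N-n}.
\]
Let $N\to\infty$, and then $D\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{The features.} Let $p=1/(2n)$, let $L$ be a large multiple of $2n$, and put $\ell=pL$. Below, $S$ ranges over the $n$-element subsets of $\{1,\dots,L\}$, and $T$ over the $\ell$-element subsets. Let $q$ be an integer with $q^{3/4}>L$.

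A \emph{key assignment} is a family $g=(g_S)_S$ with $g_S\in\{1,\dots,q\}$. Write $g^T$ for its restriction to the sets $S$ disjoint from $T$. Take orthonormal vectors $e_{T,h}$, one for each $T$ and each possible value $h$ of $g^T$. Define the unit vectors
\[
\phi_i(g)=\binom{L-1}{\ell-1}^{-1/2}\sum_{T\ni i}e_{T,g^T},\qquad
w(g)=\binom{L}{\ell}^{-1/2}\sum_{T}e_{T,g^T}.
\]
Since $\ell+n\le L$, each $S$ with $i\notin S$ is disjoint from some $T\ni i$. Hence $\phi_i(g)$ determines, and is determined by, the index $i$ and the keys $g_S$ with $i\notin S$. Let $F(g)=\{\phi_1(g),\dots,\phi_L(g)\}$, and let $X$ be the finite set $\bigcup_gF(g)$.

We have $\ip{w(g)}{\phi_i(g)}=\sqrt p$. So $F(g)$ lies in the ball of radius $\sqrt{1-p}$ around $\sqrt p\,w(g)$. If $\phi_i(g')\notin F(g)$, then $g'_S\ne g_S$ for some $S$ with $i\notin S$. Every $T\ni i$ disjoint from this $S$ contributes zero to $\ip{w(g)}{\phi_i(g')}$. Therefore
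\[
\ip{w(g)}{\phi_i(g')}\le\sqrt p\,(1-\lambda_L),\qquad
\lambda_L=\frac{\binom{L-1-n}{\ell-1}}{\binom{L-1}{\ell-1}}=\prod_{j=0}^{n-1}\frac{L-\ell-j}{L-1-j}.
\]
The origin satisfies the same upper bound, and $\lambda_L\to(1-p)^n$ as $L\to\infty$.

Now multiply all points of $X$ by $(1-p)^{-1/2}$, keeping the same notation. Then $F(g)$ lies in a ball of radius $1$, and $X\cup\{0\}$ lies in a ball of radius $\sqrt2\le R$. The gap between $F(g)$ and the rest of $X\cup\{0\}$ is at least $\lambda_L\sqrt{p/(1-p)}$. The square of this number tends to $p(1-p)^{2n-1}=\kappa_n/n>\Delta^2$. So the gap exceeds $\Delta$ for all large $L$, whatever the value of $q$.

\paragraph{The tasks.} Put $\omega=1/((N-n)\sqrt q)$, and let $N$ be so large that $\omega|X|\le1$. Let $Q_1^g$ be uniform on $F(g)$. Let $Q_0^g$ give mass $\omega$ to each point of $X\setminus F(g)$ and the remaining mass to the origin. These tasks lie in $\mathcal T(\Delta)$. We draw $g$ uniformly and bound the average IoU.

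Let $\widetilde Q_0$ give mass $\omega$ to every point of $X$ and the remaining mass to the origin. It does not depend on $g$. Background samples from $Q_0^g$ and $\widetilde Q_0$ can be coupled to differ with probability at most $(N-n)L\omega=L/\sqrt q$. At this cost, we give the learner a background sample from $\widetilde Q_0$, while still evaluating it on $(Q_1^g,Q_0^g)$.

\paragraph{The hidden key.} The indices of the $n$ foreground training pixels are independent of $g$. By a fixed rule, choose an $n$-element set $S$ that contains them. None of these pixels depends on $g_S$. Condition on the indices, the other keys, the background sample and the learner's randomness. Then the output $A$ is fixed, while $g_S$ is uniform.

The $q$ values of $g_S$ give $q$ pairwise disjoint sets $\{\phi_i(g):i\notin S\}$. Let $H$ be the number of points of $A$ in their union. If $H\le q^{3/4}$, the conditional expected recall is at most
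\[
\frac nL+\frac{H}{qL}\le\frac nL+q^{-1/4}.
\]
If $H>q^{3/4}$, then $A$ contains at least $q^{3/4}-L$ points of $X\setminus F(g)$, whatever the value of $g_S$. In that case
\[
\IoU(A)\le\frac1{f(A)}\le\frac{n\sqrt q}{q^{3/4}-L}.
\]
Combining the two cases with the coupling,
\[
\limsup_{N\to\infty}G_N(\mathcal A)\le\frac nL+q^{-1/4}+\frac{n\sqrt q}{q^{3/4}-L}+\frac L{\sqrt q}.
\]
Let $q\to\infty$, and then $L\to\infty$. \qed

\end{document}
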